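# Learning the Type of Measurement Error: The Berkson, Classical and Mixed Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for covariate measurement error must be told whether the error is Berkson, Classical, or a given mixture of the two. We show that the data can supply this information. In the mixed model, the recorded and the true covariate are independent perturbations of a latent variable $L$. Let the regression function be monotone and unknown, and let the laws of $L$ and of both errors be unknown. Under a tail condition and a condition on the response, the law of the recorded covariate and the response determines all of these up to location, unless $L$ is Gaussian. No replicates, instruments or validation data are used. For Gaussian $L$ we find the identified set exactly: it is an interval of rescalings of the regression function. The tail exponent cannot be improved. As a consequence, a Bayesian Nonparametric Learning posterior that is given neither the type nor the law of the error has vanishing generalisation error. We also treat non-monotone regression functions under Gaussian errors, and obtain calibrated root-$n$ inference for log-linear Poisson regression.

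## 1 Introduction

Measurement error (ME) comes in two types. An instrument reading scatters around the true exposure, which is Classical error. True exposures scatter around a value assigned to a group, which is Berkson error. Many exposures carry both. A reconstructed radiation dose, for example, starts from a noisy measurement of local fallout, which is then assigned to all residents. The two types distort a dose–response curve differently, so a correction for the wrong one creates bias of its own.

Dellaporta and Damoulas (2023) sought inference that survives mistaken beliefs about the error, without replicates or instruments. Their method has one version for each type, and the user must choose between them. Their generalisation bounds also contain terms that do not decrease with the sample size. Whether any method can dispense with both the type and the law of the error is a question of identification.

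We answer this question for a large nonparametric class. The regression function, the Classical error and the Berkson error can all be recovered, with a single exception. It occurs when the latent variable is Gaussian and one of the errors has a Gaussian component. This is the condition that Reiersøl (1950) found for straight lines. When the error is known to be Classical, nonlinearity generally removes his exception (Schennach and Hu, 2013). When the type is unknown, the exception returns for every regression function, and no other appears.

### 1.1 Paper outline

Section 1.3 gives the model and earlier work. Section 2 recalls Bayesian Nonparametric Learning (NPL), and Section 3 defines a version that does not require the error type. Section 4 states the results, of which Theorem 4.1 is the main one. Proofs are in the Appendix.

### 1.2 Notation

The law and characteristic function of a random variable $\xi$ are $F_\xi$ and $\varphi_\xi$. We write $\mathbb E[\xi;A]=\mathbb E[\xi\mathbf 1_A]$, and $\overset d=$ for equality in law. We call $\xi$ *light-tailed* if $\mathbb E\exp(|\xi|^{1+\delta})<\infty$ for some $\delta>0$.

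Let $\gamma_\xi\ge0$ be the variance of the largest Gaussian component of $\xi$. Thus $\varphi_\xi(t)e^{\gamma t^2/2}$ is a characteristic function exactly when $\gamma\le\gamma_\xi$. The largest value is attained by Lévy's continuity theorem.

The Maximum Mean Discrepancy, $\mathrm{MMD}$, is taken with respect to a continuous characteristic kernel on $\mathbb R^2$ bounded by one.

### 1.3 Berkson, Classical and Mixed Measurement Error

Let $L,U,V$ be independent real random variables. We observe $(W,Y)$, where

$$W=L+U,\qquad X=L+V,\qquad Z=g(X),\qquad Y\mid(L,U,V)\sim R_Z. \tag{1}$$

Here $X$ is the true covariate, $g$ is the regression function and $\{R_z\}$ is a family of response laws. The model covers three cases:

- **Berkson:** $U=0$, so $X=W+V$.
- **Classical:** $V=0$, so $W=X+U$.
- **Mixed:** both errors are present.

**Mixed errors.** Reeves et al. (1998) and Mallick et al. (2002) use model (1) with parametric errors and outside information about their sizes. Carroll et al. (2007) estimate $g$ nonparametrically when the error laws are known or can be estimated from further data. Schennach (2013) identifies the Berkson model from an instrument and discusses an extension to mixed errors. Delaigle and Hall (2010) note that choosing between the two pure types can be difficult. We know of no earlier result that identifies the nonparametric mixed model from $(W,Y)$ alone.

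**Identification without side information.** Reiersøl (1950) and Schennach and Hu (2013) treat Classical error, and Wang (2004) treats parametric Berkson models. Hu et al. (2022) allow nonclassical error but require $W$ to be centred at $X$ given $X$, which generally fails when $V\ne0$.

The closest work in technique is Gassiat et al. (2022). They deconvolve a bivariate signal from unknown noise by comparing zeros of entire functions, and Lemma A.1 is their argument. It leaves an undetermined factor $e^{p}$, with $p$ a polynomial. They reduce this factor to a shift by assuming that the signal has lighter than Gaussian tails. For us that would exclude even Gaussian mixtures for $L$. Moreover, this factor is exactly what exchanges Berkson and Classical error. Our main new step, Lemma A.6, shows that a nonlinear $p$ forces $L$ to be Gaussian. By localising in $Z$ we also allow $L$ to have no moments.

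**Transformation models.** If $(L,Z)$ were observed, (1) would be the transformation model of Horowitz (1996). Lemma A.3 is a form of its known identifiability. The analysis of post-nonlinear causal models by Zhang and Hyvärinen (2009) contains the comparison of the two pure types when $Z$ is observed and the densities are smooth.

**Bayesian approaches.** Chen et al. (2025) refine the method of Dellaporta and Damoulas (2023). They prove convergence to a limit that is the true parameter under correct specification. The error type is an input to both methods.

## 2 Bayesian Nonparametric Learning

NPL (Lyddon et al., 2018; Fong et al., 2019) puts a Dirichlet process prior $\mathrm{DP}(c,\mathbb F)$, with $c>0$, on the law of the data. If $\mathbb Q_n$ is the empirical law of $n$ independent observations of $(W,Y)$, the posterior is

$$\mathbb Q\sim\mathrm{DP}(c+n,\mathbb F'),\qquad \mathbb F'=\frac{c\,\mathbb F+n\,\mathbb Q_n}{c+n}. \tag{2}$$

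A posterior draw of a parameter is obtained by minimising a loss against a draw of $\mathbb Q$. The MMD was introduced as such a loss by Dellaporta et al. (2022).

## 3 Methodology

A *model* is a tuple $\eta=(F_L,F_U,F_V,g)$, together with the law of the response noise when this is unknown. Let $\mathbb Q_\eta$ and $\mathbb P_\eta$ be the resulting laws of $(W,Y)$ and $(X,Y)$. Given a family $\mathcal H$ of models, draw $\mathbb Q$ from (2) and choose, measurably,

$$\eta^\star\in\arg\min_{\eta\in\mathcal H}\mathrm{MMD}(\mathbb Q,\mathbb Q_\eta). \tag{3}$$

The prior is placed on the observable pair, and $\mathcal H$ may contain Berkson, Classical and mixed models. Beliefs about the error can enter through $\mathbb F$, whose weight is $c/(c+n)$. Procedure (3) will fit the observable law. The issue is whether doing so recovers $\mathbb P_\eta$.

## 4 Identification and Generalisation Error

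### 4.1 Model Class & Assumptions

**Assumption 4.1.** The supports of $L$ and $X$ are nondegenerate intervals, possibly unbounded. The function $g$ is continuous and strictly monotone on the support of $X$.

**Assumption 4.2.** At least one of $L$ and $V$ is light-tailed.

**Assumption 4.3.** One of the following response models is fixed.

(a) *Known family.* The family $\{R_z\}$ is known, indexed by a closed interval and weakly continuous in $z$. The mixture $\int R_z\,\nu(dz)$ determines the probability measure $\nu$.

(b) *Unknown noise, saturating curve.* $Y=Z+E$, with $E$ independent of $(L,U,V)$ and of arbitrary unknown law. The function $g$ is bounded and $L$ is unbounded. Either $L$ is light-tailed or $\varphi_U\neq0$ on a dense set.

(c) *Unknown noise, curve with a baseline.* $Y=Z+E$, with $E$ independent of $(L,U,V)$, of unknown law, and $\varphi_E\ne0$ on a dense set. The limit $g(-\infty)$ is finite, $L$ is unbounded below, and $\mathbb Ee^{-\lambda U}<\infty$ for all $\lambda>0$.

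Case (a) includes Poisson counts, exponential survival times and Gaussian noise of known variance. It places no condition on $U$. Case (b) includes sigmoid curves, and case (c) includes dose–response curves on the log-dose scale with a finite response at dose zero. No densities are assumed. If $W$ is light-tailed, so are its independent summands. Assumption 4.2 and all the conditions on $U$ then hold for every model that fits the data.

Let $\mathcal M$ be the class of models satisfying Assumptions 4.1–4.3. Two operations preserve $\mathbb Q_\eta$. A *translate* of $\eta$ has components

$$L+a_1,\qquad U-a_1,\qquad V+a_2,\qquad g(\cdot-a_1-a_2)+a_3,\qquad E-a_3,$$

with $a_3=0$ in case (a). Regression functions are compared on the support of $X$. Centring the errors removes this freedom.

If $L\sim N(\mu,\sigma^2)$ and $b>0$, the *rescaled model* $\eta_b$ has the same response laws and

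$$\begin{aligned}L_b&\sim N(\mu,b\sigma^2), & g_b(x)&=g\big(\mu+(x-\mu)/b\big),\\ \varphi_{U_b}(s)&=\varphi_U(s)e^{(b-1)\sigma^2s^2/2}, & \varphi_{V_b}(t)&=\varphi_V(bt)e^{b(1-b)\sigma^2t^2/2}.\end{aligned}$$

The last two expressions are characteristic functions exactly when

$$\frac{\sigma^2}{\sigma^2+\gamma_V}\le b\le1+\frac{\gamma_U}{\sigma^2}. \tag{4}$$

Rescaling is the identity behind Gaussian regression calibration, and (4) is the counterpart of the linear bounds of Frisch (1934).

### 4.2 Main results

**Theorem 4.1 (Identification).** *Let $\eta,\tilde\eta\in\mathcal M$.*

1. *If $L$ is not Gaussian, then $\mathbb Q_{\tilde\eta}=\mathbb Q_\eta$ if and only if $\tilde\eta$ is a translate of $\eta$.*
2. *If $L$ is Gaussian, then $\mathbb Q_{\tilde\eta}=\mathbb Q_\eta$ if and only if $\tilde\eta$ is a translate of $\eta_b$ for some $b$ satisfying (4).*

*In particular, identification up to translation fails exactly when $L$ is Gaussian and $\gamma_U+\gamma_V>0$.*

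Even in the exceptional case the shape of $g$ is identified, and only its horizontal scale is uncertain.

**Corollary 4.1 (Berkson or Classical).** *Suppose that a Berkson model in $\mathcal M$ with nondegenerate error and a Classical model in $\mathcal M$ give the same law of $(W,Y)$. Then the covariates and the measurement errors of both models are Gaussian.*

The exponent in Assumption 4.2 cannot be lowered to $\delta=0$. The following example is of the kind found by Zhang and Hyvärinen (2009).

**Proposition 4.1 (Sharpness).** *In cases (a), with Poisson responses for instance, and (b), there is a Berkson model with the following properties. It satisfies Assumptions 4.1 and 4.3, its $L$ and $V$ are not Gaussian, and $\mathbb Ee^{|L|}+\mathbb Ee^{|V|}<\infty$. It gives the same law of $(W,Y)$ as a Classical model in $\mathcal M$.*

We now return to procedure (3). Let $\mathcal H\subset\mathcal M$ consist of models with mean-zero errors and with $g$ continuous on $\mathbb R$. Assume that $\mathcal H$ is compact under weak convergence of the laws and locally uniform convergence of $g$. For example, in case (b) and for a large constant $C$, one may take all models whose errors have mean zero and variance at most $C$, and which satisfy

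$$\mathbb Ee^{|L|^{3/2}}\le C,\quad F_L(dx)\ge e^{-C(1+x^2)}dx,\quad |g|\le C,\quad e^{-C(1+x^2)}\le g'(x)\le C\ \text{ a.e.},$$

with $g$ absolutely continuous. For a target $\eta^0\in\mathcal H$, and with $d_{\rm L}$ the Lévy metric, put

$$d(\eta)=\mathrm{MMD}(\mathbb P_\eta,\mathbb P_{\eta^0})+d_{\rm L}(F_U,F_U^0)+d_{\rm L}(F_V,F_V^0)+\int\min(1,|g-g^0|)\,dF_X^0 .$$

The first term is the generalisation error. The others measure recovery of the two error laws and of the curve.

**Theorem 4.2 (Generalisation error).** *Suppose that $L^0$ is not Gaussian. There is a function $\omega$, depending only on $\mathcal H$, $\eta^0$ and the kernel, with $\omega(0+)=0$ and the following property. If the data are i.i.d. from a law within MMD distance $\varepsilon$ of $\mathbb Q_{\eta^0}$, then for every prior $(c,\mathbb F)$,*

$$\mathbb E\,d(\eta^\star)\le\omega\Big(2\varepsilon+\frac4{\sqrt n}+\frac{4c}{c+n}\Big).$$

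When $\varepsilon=0$, the bound tends to zero however large the ME is and however wrong the prior is about its law or type. The function $\omega$ comes from compactness and is not explicit.

### 4.3 Special cases

Applications often take both errors to be Gaussian. We can then weaken monotonicity substantially and drop the conditions at infinity. Let $\mathcal G$ be the class of models with the following properties:

- $U\sim N(0,\sigma_U^2)$ and $V\sim N(0,\sigma_V^2)$, with unknown and possibly zero variances.
- The support of $L$ is a nondegenerate interval.
- $Y=Z+E$, with $E$ independent of $(L,U,V)$, of unknown law, and $\varphi_E\neq0$ on a dense set.
- The function $g$ is continuous on the support of $X$. Either (i) the support contains an open interval $I$ such that each value in $g(I)$ is taken only once, or (ii) $g$ is an injective function of $|x-x_0|$ for some $x_0$.

This includes quadratics and all polynomials of odd degree.

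**Theorem 4.3 (Gaussian errors).** *Let $\eta,\tilde\eta\in\mathcal G$ satisfy $\mathbb Q_\eta=\mathbb Q_{\tilde\eta}$, with $L$ not Gaussian. Then $\tilde\sigma_U=\sigma_U$, $\tilde L\overset d=L$, and $\tilde g-g$ equals a constant $a$ on the intersection of the supports of $X$ and $\tilde X$. If $g$ is not affine, then also $\tilde\sigma_V=\sigma_V$ and $\tilde E\overset d=E-a$.*

Ignorance of the errors need not prevent a parametric rate. Let $Y\mid X\sim\mathrm{Poisson}(e^{\alpha+\beta X})$, with $\beta\ne0$ interior to a compact interval $\mathcal B$. Write $(y)_0=1$, $(y)_1=y$ and $(y)_2=y(y-1)$, and define

$$M_j^{\mathbb Q}(s)=\int(y)_j\,e^{sw}\,\mathbb Q(dw,dy),\qquad \Delta_j^{\mathbb Q}=\big(\log M_{j+1}^{\mathbb Q}-\log M_j^{\mathbb Q}\big)',$$

$$\beta(\mathbb Q)\in\arg\min_{b\in\mathcal B}\int_0^1\big(\Delta_1^{\mathbb Q}(s)-\Delta_0^{\mathbb Q}(s+b)\big)^2ds. \tag{5}$$

If some $M_j^{\mathbb Q}$ vanishes, define $\beta(\mathbb Q)$ arbitrarily.

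**Proposition 4.2 (Calibrated slope).** *Suppose that $L,U,V$ have all exponential moments and that $L$ is non-Gaussian with support a nondegenerate interval. With $\kappa(s)=\log\mathbb Ee^{sL}$, suppose that $\kappa''(s)$ has a limit in $[0,\infty]$ as $s\to\infty$. Let $\mathbb F$ have bounded support. Then, for some $v\in(0,\infty)$,*

$$\sqrt n\big(\beta(\mathbb Q_n)-\beta\big)\Rightarrow N(0,v),\qquad \sqrt n\big(\beta(\mathbb Q)-\beta(\mathbb Q_n)\big)\,\big|\,\text{data}\Rightarrow N(0,v)\ \text{ in probability}.$$

*Central posterior credible intervals for $\beta$ therefore have asymptotically exact coverage.*

The condition on $\kappa''$ holds for bounded $L$ and for finite Gaussian mixtures.

## 5 Conclusion

Within the classes studied here, the type of measurement error can be learned from the same data as the regression function, unless the latent variable is Gaussian. In that case the data determine exactly the set of rescalings (4), and further precision must come from outside information.

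Theorem 4.2 gives no rate, and estimation must become difficult as $L$ approaches the exceptional case. Binary responses are not covered, because Bernoulli mixtures do not determine their mixing law. Unknown additive noise with bounded $L$, or with a curve unbounded in both directions, is covered only for Gaussian measurement errors. We have not studied the numerical performance of (3).

# Appendix

## A Proofs

Sections A.1–A.4 prove the identification theorem, and Sections A.5–A.7 prove the remaining results. We use two classical theorems (see Lukacs, 1970).

- **Hadamard.** If two nonzero entire functions of order at most $\rho<\infty$ have the same zeros with multiplicity, their ratio is $e^p$ for a polynomial $p$ of degree at most $\rho$.
- **Marcinkiewicz.** If the exponential of a polynomial is a characteristic function, the polynomial has degree at most two.

### A.1 Preliminary lemmas

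**Lemma A.1** (after Gassiat et al., 2022). *Let $(f_i)$ and $(\tilde f_i)$ be families of entire functions of order at most $\rho<\infty$, neither of which has a common zero. If $f_i\tilde f_j=f_j\tilde f_i$ for all $i,j$, then $\tilde f_i=e^pf_i$ for all $i$, for a single polynomial $p$ of degree at most $\rho$.*

*Proof.* Choose $j$ with $f_j\not\equiv0$ and put $r=\tilde f_j/f_j$. Then $\tilde f_i=rf_i$ for all $i$. A pole of $r$ would be a common zero of the $f_i$, and a zero of $r$ would be a common zero of the $\tilde f_i$. So $f_j$ and $\tilde f_j$ have the same zeros, and Hadamard's theorem applies. ∎

**Lemma A.2.** *Let Assumption 4.2 hold with exponent $1+\delta$.*

1. *For bounded Borel $B$, the function $z\mapsto\mathbb E[e^{zL};X\in B]$ is entire, of order at most $1+1/\delta$.*
2. *Let $\theta:\mathbb R\to\mathbb C$ be bounded and Borel, and let $\lambda\in\mathbb R$. If $\mathbb E[\theta(L)e^{\lambda L};X\in B]=0$ for all bounded Borel $B$, then $\theta(L)=0$ almost surely.*

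*Proof.* On $\{X\in B\}$ we have $|L|\le|V|+C_B$ for a constant $C_B$. Part 1 follows, whichever of $L$ and $V$ is light-tailed, from $rx\le x^{1+\delta}+r^{1+1/\delta}$ for $r,x\ge0$.

For part 2, first let $L$ be light-tailed. The finite complex measure $\nu(dl)=\theta(l)e^{\lambda l}F_L(dl)$ has an entire Fourier transform, and $\nu*F_V=0$. Since $\varphi_V\ne0$ near zero, the transform of $\nu$ vanishes near zero and hence everywhere.

Now let $V$ be light-tailed, and put $\nu'(dv)=e^{-\lambda v}F_V(dv)$. Because $e^{\lambda L}=e^{\lambda X}e^{-\lambda V}$, the hypothesis gives $(\theta F_L)*\nu'=0$. The transform of $\nu'$ is entire and not identically zero. So the transform of $\theta F_L$ vanishes on a dense set, and by continuity everywhere. ∎

**Lemma A.3.** *Let two models satisfy Assumption 4.1, with $(L,Z)\overset d=(\tilde L,\tilde Z)$. Then, for some constant $a$, we have $\tilde V\overset d=V+a$ and $\tilde g(x+a)=g(x)$ on the support of $X$.*

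*Proof.* Let $S$, $\mathcal X$ and $\tilde{\mathcal X}$ be the interiors of the supports of $L$, $X$ and $\tilde X$. Both $g(\mathcal X)$ and $\tilde g(\tilde{\mathcal X})$ equal the interior of the support of $Z$. So $\Psi=\tilde g^{-1}\circ g$ is a homeomorphism from $\mathcal X$ to $\tilde{\mathcal X}$. For $l\in S$ we have $l+V\in\mathcal X$ and $l+\tilde V\in\tilde{\mathcal X}$ almost surely. Conditioning on $L$ gives

$$\Psi(l+V)\overset d=l+\tilde V$$

for $F_L$-almost every $l\in S$, and by continuity for every $l\in S$. The right side increases stochastically with $l$, so $\Psi$ is increasing.

Let $q,\tilde q$ be the quantile functions of $V,\tilde V$. Then $\Psi(l+q(u))=l+\tilde q(u)$ for $0<u<1$. Hence $\Psi(x)-x$ is constant on each interval $S+q(u)$, and the union of these intervals is dense in $\mathcal X$. They have a common positive length, and those carrying different constants are disjoint. So only finitely many constants occur within any bounded interval. By continuity, $\Psi(x)-x$ is constant on the interval $\mathcal X$. ∎

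### A.2 Removing the response noise

**Lemma A.4.** *Let $\eta,\tilde\eta\in\mathcal M$ satisfy $\mathbb Q_\eta=\mathbb Q_{\tilde\eta}$. After replacing $\eta$ by a translate, $(W,Z)\overset d=(\tilde W,\tilde Z)$. In cases (b) and (c), also $E\overset d=\tilde E$.*

*Proof.* **Case (a).** Let $\Pr(W\in A)>0$. The law of $Y$ given $W\in A$ is the mixture of $R_z$ over the law of $Z$ given $W\in A$, and so determines that law.

**Case (b).** For Borel $A$, the function $\Gamma_A(z)=\mathbb E[e^{zZ};W\in A]$ is entire of order at most one, and

$$\varphi_E(t)\Gamma_A(it)=\varphi_{\tilde E}(t)\tilde\Gamma_A(it). \tag{6}$$

Taking $t$ near zero and continuing analytically gives $\Gamma_A\tilde\Gamma_{A'}=\Gamma_{A'}\tilde\Gamma_A$.

Suppose $z_0$ is a common zero of the $\Gamma_A$, and put $\theta(l)=\mathbb Ee^{z_0g(l+V)}$. Then $(\theta F_L)*F_U=0$. So the Fourier transform of $\theta F_L$ either vanishes on a dense set, or is entire and vanishes near zero. In both cases $\theta(L)=0$ almost surely. But $\theta(l)\to e^{z_0g(\pm\infty)}\neq0$ along an unbounded end of the support of $L$, a contradiction.

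The same holds for the $\tilde\Gamma_A$, so Lemma A.1 applies. Taking $A=\mathbb R$ and $z$ real shows that the factor is $e^{az}$ with $a$ real. Thus $(\tilde W,\tilde Z)\overset d=(W,Z+a)$. Since $\Gamma_{\mathbb R}$ has isolated zeros, (6) gives $\tilde E\overset d=E-a$.

**Case (c).** Let $F$ be the distribution function of $U$. Since $L$ is unbounded below, for every $n$,

$$\Pr(L>-n,\,W\le w)\le F(w+n),\qquad \Pr(W\le w)\ge\Pr(L\le-n-1)\,F(w+n+1),$$

where $\Pr(W\le w)$ and $\Pr(L\le-n-1)$ are positive. Either $F$ vanishes somewhere, or $\liminf_{u\to-\infty}F(u)/F(u+1)=0$. Indeed, a positive lower limit would contradict the exponential moments of $-U$. In both cases there are $w_n$ with $\Pr(L>-n\mid W\le w_n)\le1/n$.

As $V$ is independent of $(L,W)$, the law of $Y$ given $W\le w_n$ converges to that of $g(-\infty)+E$. In the other model this conditional law is $\nu_n*F_{\tilde E}$ for probability measures $\nu_n$, which must therefore be tight. A subsequential limit $\nu$ satisfies

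$$e^{itg(-\infty)}\varphi_E(t)=\hat\nu(t)\varphi_{\tilde E}(t).$$

So $|\varphi_E|\le|\varphi_{\tilde E}|$, and by symmetry equality holds. Then $|\hat\nu|=1$ near zero, so $\nu$ is a point mass. After a translation, $E\overset d=\tilde E$. Dividing the characteristic function of $(W,Y)$ by $\varphi_E$, on the dense set where this is possible, completes the proof. ∎

### A.3 Separating the Classical error from the Berkson error

Throughout this section both models satisfy Assumptions 4.1 and 4.2, and $(W,Z)\overset d=(\tilde W,\tilde Z)$.

Let $J$ be the intersection of the ranges of $g$ and $\tilde g$ on the supports of $X$ and $\tilde X$. It is an interval, and $\Pr(Z\in J)=1$. Let $\mathcal K$ be the family of Borel subsets of compact subintervals of $J$. For $K\in\mathcal K$, the variable $X$ is bounded on $\{Z\in K\}$, and $\tilde X$ is bounded on $\{\tilde Z\in K\}$. Conversely, for bounded Borel $B$, the event $\{X\in B\}$ is almost surely an increasing union of events $\{Z\in K\}$. By dominated convergence and Lemma A.2, in either model and for bounded $\theta$,

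$$\mathbb E[\theta(L)e^{\lambda L};Z\in K]=0\ \text{ for all }K\in\mathcal K\quad\Longrightarrow\quad\theta(L)=0\text{ a.s.} \tag{7}$$

Define $\Lambda_K(z)=\mathbb E[e^{zL};Z\in K]$, and $\tilde\Lambda_K$ likewise.

**Lemma A.5.** *There is a real polynomial $p$ with $p(0)=0$ such that, for all $K\in\mathcal K$ and $s\in\mathbb R$,*

$$\tilde\Lambda_K=e^p\Lambda_K,\qquad \varphi_{\tilde L}(s)=e^{p(is)}\varphi_L(s),\qquad \varphi_U(s)=e^{p(is)}\varphi_{\tilde U}(s). \tag{8}$$

*Proof.* By Lemma A.2, both families are entire with a common finite bound on their orders. Neither has a common zero $z_0$, by (7) with $\lambda=\operatorname{Re}z_0$ and $\theta(l)=e^{il\operatorname{Im}z_0}$. Since $U$ is independent of $(L,Z)$,

$$\varphi_U(s)\Lambda_K(is)=\varphi_{\tilde U}(s)\tilde\Lambda_K(is). \tag{9}$$

Taking $s$ near zero and continuing analytically gives $\Lambda_K\tilde\Lambda_{K'}=\Lambda_{K'}\tilde\Lambda_K$. Lemma A.1 yields the first identity. The factor $e^p$ is positive on $\mathbb R$ and equals one at zero, so $p$ can be taken real with $p(0)=0$. Letting $K\uparrow J$ gives the second identity. The third follows from (9) and continuity, because a nonzero $\Lambda_K$ has isolated zeros. ∎

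**Lemma A.6.** *If $\deg p\ge2$, then $L$ and $\tilde L$ are Gaussian and $\deg p=2$.*

*Proof.* **Step 1: after tilting, the factor $e^p$ smooths one of the two models.** Choose $\lambda\in\mathbb R$ with $p''(\lambda)\ne0$. Then

$$\operatorname{Re}p(\lambda+is)=p(\lambda)-\tfrac12p''(\lambda)s^2+\cdots$$

is a nonconstant even polynomial in $s$. Exchanging the models replaces $p$ by $-p$. So we may assume that $\operatorname{Re}p(\lambda+is)\le C-c_0s^2$ with $c_0>0$. Put

$$D(w)=\frac1{2\pi}\int_{\mathbb R}e^{-isw+p(\lambda+is)}\,ds .$$

This is a nonzero entire function, it is a Schwartz function on $\mathbb R$, and $|D(w)|\le C'\exp\{(\operatorname{Im}w)^2/(4c_0)\}$. Hence

$$N_K(w)=e^{-\lambda w}\,\mathbb E\big[D(w-L)e^{\lambda L};Z\in K\big]$$

is entire of order at most two. By Fubini's theorem and (8),

$$\int e^{(\lambda+is)w}N_K(w)\,dw=e^{p(\lambda+is)}\Lambda_K(\lambda+is)=\tilde\Lambda_K(\lambda+is).$$

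Uniqueness of Fourier transforms gives

$$\Pr(\tilde L\in dw,\ \tilde Z\in K)=N_K(w)\,dw. \tag{10}$$

**Step 2: the $N_K$ have no common zero.** If $w_0\in\mathbb C$ were one, (7) with $\theta(l)=D(w_0-l)$ would give $D(w_0-L)=0$ almost surely. This is impossible, because $D$ has isolated zeros and the support of $L$ is a nondegenerate interval.

**Step 3: use the translation structure of the Berkson error.** Letting $K\uparrow J$ in (10) shows that $\tilde L$ has a density $f$. It dominates a nonzero $N_K$, so $f>0$ almost everywhere. Thus $\tilde X$ has support $\mathbb R$. The range $\tilde g(\mathbb R)$ is then the interior of the support of $Z$, which lies in the range of $g$. Hence $J=\tilde g(\mathbb R)$, and $\mathcal K$ consists exactly of the sets $\tilde g(B)$ with $B$ bounded and Borel.

Write $H_B=N_{\tilde g(B)}$ and fix $h\in\mathbb R$. By (10), for almost every $w$,

$$H_B(w)=f(w)\Pr(w+\tilde V\in B),\qquad H_{B+h}(w+h)=f(w+h)\Pr(w+\tilde V\in B).$$

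Consider the two families $(H_B)_B$ and $(H_{B+h}(\cdot+h))_B$. They satisfy the product identity of Lemma A.1 almost everywhere on $\mathbb R$, and hence on $\mathbb C$. By Step 2, neither has a common zero. So there is a real polynomial $p_h$ of degree at most two with

$$\log f(w+h)-\log f(w)=p_h(w)\quad\text{for almost every }w. \tag{11}$$

**Step 4: conclusion.** For any nonzero $H_B$ we have $\log H_B\le\log f\le f$ almost everywhere, so $\log f$ is locally integrable. By (11), its third distributional derivative is invariant under all translations and is therefore constant. So $\log f$ agrees almost everywhere with a polynomial of degree at most three. Integrability of $f$ forces this polynomial to be a concave quadratic, so $\tilde L$ is Gaussian.

By (8), $\varphi_L$ is now the exponential of a polynomial. Marcinkiewicz's theorem shows that $L$ is Gaussian and that $\deg p=2$. ∎

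### A.4 Proofs of Theorem 4.1, Corollary 4.1 and Proposition 4.1

*Proof of Theorem 4.1.* Translates clearly preserve $\mathbb Q_\eta$. For Gaussian $L$, take $\mu=0$ without loss of generality. Both $(W,bX)$ and $(L_b+U_b,\,L_b+V_b)$ have characteristic function

$$\varphi_U(s)\,\varphi_V(bt)\,e^{-\sigma^2(s+bt)^2/2}.$$

So $\eta_b$ gives the same law of $(W,Z)$ as $\eta$, and $\mathbb Q_{\eta_b}=\mathbb Q_\eta$. Also $\eta_b\in\mathcal M$, because $L_b$ is Gaussian and $U_b$ differs from $U$ only by a Gaussian component. Direct substitution shows that $(\eta_b)_{1/b}=\eta$ and that rescaling maps translates to translates.

Conversely, let $\mathbb Q_{\tilde\eta}=\mathbb Q_\eta$. By Lemma A.4 we may assume that the response laws agree and that $(W,Z)\overset d=(\tilde W,\tilde Z)$. Let $p$ be given by Lemma A.5.

If $p(z)=az$, then (8) gives $(\tilde L,\tilde Z)\overset d=(L+a,Z)$ and $\tilde U\overset d=U-a$. Translate $\eta$ by $a_1=a$ and apply Lemma A.3. This shows that $\tilde\eta$ is a translate of $\eta$. By Lemma A.6, no other case arises when $L$ is not Gaussian, which proves part 1.

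Otherwise both latent variables are Gaussian. By (8), $p(z)=az+(b-1)\sigma^2z^2/2$, where $b=\operatorname{Var}(\tilde L)/\sigma^2\neq1$.

Suppose $b>1$. The third identity in (8) shows that $(b-1)\sigma^2\le\gamma_U$, so $b$ satisfies (4). It also shows that $U_b\overset d=\tilde U+a$. The polynomial attached to the pair $(\eta_b,\tilde\eta)$ is therefore $az$. By the linear case, $\tilde\eta$ is a translate of $\eta_b$.

If $b<1$, exchange the models. Then $\eta$ is a translate of $\tilde\eta_{1/b}$. So $\eta_b$ is well defined, and $\tilde\eta$ is a translate of it. ∎

*Proof of Corollary 4.1.* Let $\eta$ be the Berkson model and $\tilde\eta$ the Classical one. They are not translates, because $V$ is nondegenerate and $\tilde V$ is degenerate. So $L$ is Gaussian and $\tilde\eta$ is a translate of some $\eta_b$. As $V_b$ is degenerate, the formula for $\varphi_{V_b}$ shows that $V$ is Gaussian. As $U$ is degenerate, $U_b$ is Gaussian. ∎

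*Proof of Proposition 4.1.* Let $G_1,G_2$ be independent $\mathrm{Gamma}(2,1)$ variables. Then $G_1/(G_1+G_2)$ is independent of $G_1+G_2$. Consider the models

$$\begin{aligned}L&=\log G_1,& U&=0,& V&=-\log G_2,& g(x)&=e^x/(1+e^x),\\ \tilde L&=\log\frac{G_1}{G_1+G_2},& \tilde U&=\log(G_1+G_2),& \tilde V&=0,& \tilde g(x)&=e^x\quad(x\le0).\end{aligned}$$

In both, $(W,Z)=\big(\log G_1,\ G_1/(G_1+G_2)\big)$. With the same response laws, they therefore give the same law of $(W,Y)$. Both curves are bounded, both latent variables are unbounded, and neither $\varphi_U=1$ nor $\varphi_{\tilde U}(s)=\Gamma(4+is)/\Gamma(4)$ has a zero. The variable $\tilde V$ is light-tailed. Finally, $\mathbb Ee^{|L|}=\mathbb Ee^{|V|}\le\mathbb EG_1+\mathbb EG_1^{-1}=3$. ∎

### A.5 Proof of Theorem 4.2

Put $r(\eta)=\mathrm{MMD}(\mathbb Q_\eta,\mathbb Q_{\eta^0})$. By Skorokhod's representation, $\mathbb Q_\eta$ and $\mathbb P_\eta$ are weakly continuous in $\eta$. So $r$ and $d$ are continuous on $\mathcal H$. By Theorem 4.1 and the centring of the errors, $r(\eta)=0$ implies $d(\eta)=0$.

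For $u>0$, the function $r$ is therefore bounded away from zero on the compact set $\{d\ge u\}$. Since $d$ is bounded, $d\le u+A_ur$ on $\mathcal H$ for some finite $A_u\ge0$. Set $\omega(x)=\inf_{u>0}(u+A_ux)$. Then $\omega$ is nondecreasing, $\omega(0+)=0$, and $\mathbb E\,d(\eta^\star)\le\omega(\mathbb E\,r(\eta^\star))$.

Let $\mathbb Q^\dagger$ be the law of the data. By (3) and the triangle inequality,

$$r(\eta^\star)\le2\,\mathrm{MMD}(\mathbb Q,\mathbb Q_{\eta^0})\le2\big\{\mathrm{MMD}(\mathbb Q,\mathbb F')+\mathrm{MMD}(\mathbb F',\mathbb Q_n)+\mathrm{MMD}(\mathbb Q_n,\mathbb Q^\dagger)+\varepsilon\big\}.$$

The variance formulae for a Dirichlet process mean and for a sample mean bound the expected squares of the first and third terms by $1/(c+n+1)$ and $1/n$. The second term is at most $2c/(c+n)$. Jensen's inequality gives the result. ∎

### A.6 Proof of Theorem 4.3

We use the following observation twice.

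(∗) Let $u$ be a continuous real function on a nondegenerate interval. If $e^{itu}$ extends meromorphically to $\mathbb C$ for all small real $t$, then for every real $t$ it extends to an entire function without zeros.

Indeed, $e^{itu}=(e^{itu/n})^n$. So the extension exists, and its order at any point is divisible by every large $n$.

**The Classical variance.** Suppose the two Classical variances differ. We show that both latent variables are then Gaussian, so by symmetry we may assume $\tau^2=\sigma_U^2-\tilde\sigma_U^2>0$. Cancelling $\varphi_{\tilde U}$ gives $(\tilde L,\tilde Y)\overset d=(L+G,Y)$, with $G\sim N(0,\tau^2)$ independent of $(L,Y)$.

Let $D$ be the density of $G$. Then $\tilde L$ has the density $f(w)=\mathbb ED(w-L)$, which is positive on $\mathbb R$ and entire of order at most two. With $\tilde A_t(w)=\mathbb Ee^{it\tilde g(w+\tilde V)}$, we have for all real $w$ and $t$

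$$\varphi_E(t)\,\mathbb E[D(w-L)e^{itZ}]=\varphi_{\tilde E}(t)\,f(w)\,\tilde A_t(w). \tag{12}$$

The left side is entire in $w$. So is $\tilde A_t$: this is immediate if $\tilde\sigma_V>0$, and follows from (12) and (∗) if $\tilde\sigma_V=0$.

Suppose $f(w_0)=0$ for some $w_0\in\mathbb C$, and put $\theta(l)=D(w_0-l)$, which has no zeros. By (12) and the condition on $\varphi_E$, the image under $g$ of the complex measure $\nu=(\theta F_L)*F_V$ is zero.

- Under (i), $\nu$ vanishes on $I$. If $\sigma_V=0$, this contradicts $F_L(I)>0$. If $\sigma_V>0$, then $\nu$ has an analytic density. So $\nu=0$ and hence $\theta F_L=0$, again a contradiction.
- Under (ii), $\nu$ is odd under reflection about $x_0$. Since $F_V$ is symmetric and $\varphi_V$ has no zeros, $\theta F_L$ is odd as well. Hence $\theta(l)/\theta(2x_0-l)=\exp\{2(w_0-x_0)(l-x_0)/\tau^2\}$ is a negative real number for $F_L$-almost every $l$. This holds on at most a discrete set, a contradiction.

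So $f$ has no zeros. By Hadamard's theorem $\tilde L$ is Gaussian, and then so is $L$. This is excluded, so $\tilde\sigma_U=\sigma_U$ and $(\tilde L,\tilde Y)\overset d=(L,Y)$.

**The Berkson variance.** By continuity, for all $l$ in the support of $L$,

$$\varphi_E(t)\,\mathbb Ee^{itg(l+V)}=\varphi_{\tilde E}(t)\,\mathbb Ee^{it\tilde g(l+\tilde V)} .$$

By symmetry we may now take $\tau^2=\sigma_V^2-\tilde\sigma_V^2\ge0$ and $G\sim N(0,\tau^2)$. If $\tilde\sigma_V>0$, the identity extends analytically to all $l\in\mathbb R$. We can then cancel the convolution with $F_{\tilde V}$, which is injective on bounded continuous functions. In all cases, therefore,

$$\varphi_E(t)\,\mathbb Ee^{itg(x+G)}=\varphi_{\tilde E}(t)\,e^{it\tilde g(x)}\quad\text{on the support of }\tilde X. \tag{13}$$

If $\tau=0$, one small $t\ne0$ shows that $\tilde g-g$ is a constant $a$. Then (13) gives $\tilde E\overset d=E-a$.

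If $\tau>0$, then for small $t\neq0$, (13) extends $e^{it\tilde g}$ to an entire function bounded by $C_t\exp\{(\operatorname{Im}x)^2/(2\tau^2)\}$. By (∗) and Hadamard's theorem, $\tilde g$ is a real polynomial of degree at most two. Boundedness on horizontal lines excludes degree two, so $\tilde g(x)=a_0+a_1x$. Identity (13) then holds on all of $\mathbb R$. Injectivity of Gaussian convolution shows that $e^{it(g(x)-a_1x)}$ is constant. Thus unequal Berkson variances force both curves to be affine with the same slope. ∎

### A.7 Proof of Proposition 4.2

Under the true law,

$$M_j(s)=e^{j\alpha}\,\mathbb Ee^{j\beta V}\,\mathbb Ee^{sU}\,e^{\kappa(s+j\beta)}.$$

Hence $\Delta_j(s)=\Delta(s+j\beta)$, where $\Delta(s)=\kappa'(s+\beta)-\kappa'(s)$. Both errors have cancelled.

The function $\Delta$ has no nonzero period. If it had one, it would be constant, since it has a limit in $[-\infty,\infty]$ at infinity. Then $\kappa''$ would have period $\beta$ and would be constant for the same reason, making $L$ Gaussian. By analyticity, the population criterion in (5) therefore vanishes only at $b=\beta$. Its second derivative there is $2\int_0^1\Delta'(s+\beta)^2ds>0$.

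Let $I$ be a compact interval containing $[0,1]$ and $[0,1]+\mathcal B$. Regard $M^{\mathbb Q}=(M_0^{\mathbb Q},M_1^{\mathbb Q},M_2^{\mathbb Q})$ as an element of the Sobolev space $H^4(I)^3$, which embeds continuously in $C^3(I)^3$. It is the $\mathbb Q$-mean of a function whose norm is square integrable under both the true law and $\mathbb F$. The variance formulae used in Section A.5 give

$$\|M^{\mathbb Q_n}-M\|+\|M^{\mathbb Q}-M\|=O_P(n^{-1/2}).$$

Near the truth, the $b$-derivative of the criterion is continuously differentiable in $(M,b)$. By uniqueness of the minimiser and the implicit function theorem, the minimiser is Fréchet differentiable at $M$. Its influence function has the form $\psi(w,y)=\sum_{j=0}^2(y)_j\,h_j(w)$, where

$$h_2(w)=\frac{\int_0^1\Delta'(s+\beta)\,\partial_s\{e^{sw}/M_2(s)\}\,ds}{\int_0^1\Delta'(s+\beta)^2\,ds}.$$

The central limit theorem gives the first limit, with $v=\operatorname{Var}\psi(W,Y)$. Moreover,

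$$\beta(\mathbb Q)-\beta(\mathbb Q_n)=\int\psi\,d(\mathbb Q-\mathbb Q_n)+o_P(n^{-1/2}).$$

For $\psi$ square integrable under the true law and $\mathbb F$, the posterior law of $\sqrt n\int\psi\,d(\mathbb Q-\mathbb Q_n)$ converges almost surely to $N(0,\operatorname{Var}\psi)$ (Ghosal and van der Vaart, 2017, Theorem 12.2). This gives the second limit.

It remains to show that $v>0$. The function $h_2$ is the Laplace transform of a nonzero compactly supported distribution, so its zeros are isolated. The support of $W$ contains an interval, so $h_2(W)\neq0$ with positive probability. On that event $\psi(W,\cdot)$ is a quadratic polynomial. Given $W$, the response takes every nonnegative integer value with positive probability. Hence $\psi(W,Y)$ is not constant. ∎
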